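\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\Pro}{\mathrm{P}}
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\tAlt}{\widetilde{\operatorname{Alt}}}
\newcommand{\asum}{\alpha_{\operatorname{sum}}}

\begin{document}

\title{A short proof of asymptotic optimality in sequential multiple testing with multiple hypotheses and prior information}
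\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we revisit the sequential identification of the distributions of several independent data streams, when each stream has finitely many candidate distributions and the set of possible configurations is known in advance. Xing recently gave a procedure for this problem that controls every type of familywise error and asymptotically minimizes the expected sample size. We give a shorter proof of this theorem in its full generality: the prior information is arbitrary, the error levels vanish at arbitrary rates, and the Kullback-Leibler divergences are only assumed to be positive and finite. The main step is to bound all normalized log-likelihood ratios from below by a single scalar random walk with bounded upward jumps. One application of Wald's equation then yields (i) almost sure termination, (ii) a non-asymptotic bound on the expected sample size, and (iii) the sharp first-order constant. No large deviation estimate, maximal inequality, or strong law is needed.
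\end{abstract}

\section{Introduction}
Consider a decision maker who watches several independent data streams and must name the distribution of each one from a finite list. Some combinations of answers are ruled out beforehand, for instance because the number of streams of each kind is known. Sampling should end as early as possible, subject to a separate bound on the probability of each kind of confusion.

With two candidates per stream, asymptotically optimal procedures under known numbers, or known bounds on the numbers, of signals were obtained in \cite{SF17}. With one stream and many candidates, the problem is that of multihypothesis testing, e.g., \cite{BV94,DTV99,Tar24}. Xing \cite{Xing26} treated any number of streams and candidates under arbitrary prior information. The main theorem of that paper (Corollary IV.1 there, together with Theorems III.1, IV.1 and IV.2) states that a procedure based on the maximum likelihood configuration is reliable and first-order asymptotically optimal under every admissible configuration.

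Most of the work in such a theorem lies in the upper bound on the expected sample size, because the procedure waits for many dependent random walks to be large \emph{at the same time}. In \cite{Xing26}, the expectation is written as a sum of tail probabilities, the sum is split, each tail event is covered by deviation events in individual streams, and these are shown to have summable probabilities by a Chernoff bound and an analysis of the moment generating function near the origin. We know of no other proof of the theorem. Related results rely either on second moments, e.g., \cite{Mei08}, \cite[Lemma A.2]{SF17} and \cite{LS26}, or on a rate of convergence in the strong law, e.g., \cite{Tar24}.

The first contribution of this work is a proof of the upper bound that estimates no tail probability. To see the idea, scale each log-likelihood ratio to have drift one, cut time into blocks of length $m$, and record for each block the smallest increment among all the walks, capped at $m$. The recorded values are i.i.d., their partial sums lie below every walk, and their mean is $m(1-o(1))$. Thus one scalar walk, whose overshoot is at most $m$, replaces the whole family, and Wald's equation bounds its passage time. The resulting inequality is non-asymptotic, and it makes a separate proof of termination unnecessary.

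The second contribution is a complete account of the theorem from very few tools. Apart from Jensen's inequality, we use only Wald's equation, Wald's likelihood ratio identity, and the law of large numbers in mean. Their short proofs are included, so no outside result on sequential testing or renewal theory is invoked.

The formulation, the procedure and the theorem are those of \cite{Xing26}, and the devices we combine have their own history. Our lower bound and error bound are compact versions of the change-of-measure arguments of Wald \cite{Wald47}, in the form used in \cite{SF17,Xing26}; the lower bound is arranged as in the easy half of the Donsker-Varadhan formula \cite{DV75}. Truncating the increments before applying Wald's equation is the textbook proof of the elementary renewal theorem \cite{Gut09}, whose extension to vector-valued walks goes back to Farrell \cite{Far64}. Comparison with i.i.d. blocks is standard for subadditive processes \cite{Kin68}. The closest use of blocks in testing that we know is by Ramdas \cite[Section 3.5]{Ram26}, who builds tests from bounded block factors and bounds their expected sample size by Wald's equation; see also Degenne and Serr\'e \cite{DS26}. In those works the blocks serve to construct a test. Here the procedure is given and involves no blocks, and the observation is that blockwise minima control all of its stopping criteria at once.

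The paper proceeds as follows. Section \ref{sec:form} fixes the setting. Section \ref{sec:LB} states the lower bound. Section \ref{sec:method} recalls the procedure and states its error control and asymptotic optimality. Section \ref{sec:concl} concludes. The three theorems are proved in Appendix \ref{app:proofs}, and the textbook tools in Appendix \ref{app:lemmas}.

\section{Problem formulation} \label{sec:form}
We observe $K$ independent streams $\{X^k(n):n\geq1\}$, $k\in[K]:=\{1,\ldots,K\}$, each of them i.i.d., and $\cF(n)$ is the $\sigma$-algebra generated by the first $n$ observations of all streams. The density in stream $k$, with respect to a $\sigma$-finite measure $\nu^k$, is one of $f^k_1,\ldots,f^k_M$. As in \cite{Xing26}, we assume only that
\begin{equation} \label{assumption}
I^k_{i,j}:=\int f^k_i\log\frac{f^k_i}{f^k_j}\,d\nu^k\in(0,\infty)\quad\text{for all } k\in[K] \text{ and } i\neq j\in[M].
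\end{equation}
In particular, the candidate distributions of a stream are mutually absolutely continuous, and their log-likelihood ratios are integrable.

A \emph{configuration} is a vector $\bH=(H^1,\ldots,H^K)\in[M]^K$. We write $H_i:=\{k:H^k=i\}$ and $\bH\triangle\bA:=\{k:H^k\neq A^k\}$. Under $\Pro_{\bH}$, with expectation $\Exp_{\bH}$, stream $k$ has density $f^k_{H^k}$. The \emph{prior information} is an arbitrary set $\cA\subseteq[M]^K$ that contains the true configuration. We take $|\cA|\geq2$, since otherwise there is nothing to test.

A \emph{procedure} $(T,\bD)$ consists of a stopping time $T$ and an $\cF(T)$-measurable configuration $\bD$. Given levels $\balpha=(\alpha_{i,j})_{i\neq j}$ in $(0,1)$, the class $\Delta(\balpha,\cA)$ consists of the procedures that satisfy
\begin{equation*}
\Pro_{\bH}(T<\infty)=1\quad\text{and}\quad\Pro_{\bH}(H_i\cap D_j\neq\emptyset)\leq\alpha_{i,j}\qquad\text{for all } \bH\in\cA \text{ and } i\neq j.
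\end{equation*}
The benchmark is
\begin{equation*}
\cL_{\bH}(\balpha,\cA):=\inf\{\Exp_{\bH}[T]:(T,\bD)\in\Delta(\balpha,\cA)\}.
\end{equation*}
We study it as $\alpha_{\max}:=\max_{i\neq j}\alpha_{i,j}\to0$, with no relation imposed among the levels. We write $u\lesssim v$, or $v\gtrsim u$, if $\limsup u/v\leq1$, and $u\sim v$ if $u/v\to1$. Our conventions are $\min\emptyset=\infty$, $\max\emptyset=-\infty$ and $c/\infty=0$.

\section{Universal lower bound} \label{sec:LB}
We begin with the notation needed for the lower bound. The log-likelihoods of a hypothesis and of a configuration are
\begin{equation*}
\ell^k_i(n):=\sum_{t=1}^n\log f^k_i(X^k(t)),\qquad \ell_{\bH}(n):=\sum_{k\in[K]}\ell^k_{H^k}(n).
\end{equation*}
Under $\Pro_{\bH}$, the process $\ell_{\bH}-\ell_{\bA}$ is a random walk with drift $I_{\bH}(\bA):=\sum_{k\in\bH\triangle\bA}I^k_{H^k,A^k}$. For $i\neq j$, put
\begin{equation*}
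\Alt_{i,j}(\bH,\cA):=\{\bA\in\cA:H_i\cap A_j\neq\emptyset\},\qquad
I_{i,j}(\bH,\cA):=\min_{\bA\in\Alt_{i,j}(\bH,\cA)}I_{\bH}(\bA).
\end{equation*}
Finally, let $\asum:=\sum_{i\neq j}\alpha_{i,j}$ and
\begin{equation*}
\varphi(x,y):=(1-x)\log\frac{1-x}{y}+x\log\frac{x}{1-y},\qquad x,y\in(0,1/2).
\end{equation*}

\begin{theorem} \label{thm:LB}
Let $\bH\in\cA$, and let $\asum<1/2$, so that the right-hand side below is defined. Then
\begin{equation*}
\cL_{\bH}(\balpha,\cA)\geq\max_{i\neq j}\frac{\varphi(\asum,\alpha_{j,i})}{I_{i,j}(\bH,\cA)}.
\end{equation*}
Consequently, $\cL_{\bH}(\balpha,\cA)\gtrsim\max_{i\neq j}|\log\alpha_{j,i}|/I_{i,j}(\bH,\cA)$ as $\alpha_{\max}\to0$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

The indices of $\alpha$ are reversed for the following reason. If the truth is some $\bA\in\Alt_{i,j}(\bH,\cA)$, then answering $\bH$ assigns hypothesis $i$ to a stream that follows hypothesis $j$, and this is allowed with probability at most $\alpha_{j,i}$.

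\section{Methodology} \label{sec:method}
This section recalls the procedure of \cite{Xing26} and shows that it attains the bound of Theorem \ref{thm:LB}.

\subsection{The procedure}
Let $\hat H^k(n)$ maximize $\ell^k_i(n)$ over $i\in[M]$, with ties broken by a fixed rule, and let $\hat\bH(n):=(\hat H^1(n),\ldots,\hat H^K(n))$. For $\bA,\bB\in\Alt_{i,j}(\bH,\cA)$, write $\bB\prec\bA$ if $\bH\triangle\bB\subsetneq\bH\triangle\bA$ and $\bB$ agrees with $\bA$ on $\bH\triangle\bB$. In words, $\bB$ is obtained from $\bA$ by resetting some coordinates to their values in $\bH$. Let $\tAlt_{i,j}(\bH,\cA)$ be the set of $\prec$-minimal elements of $\Alt_{i,j}(\bH,\cA)$. Given positive thresholds $\ba=(a_{i,j})_{i\neq j}$, the procedure is
\begin{equation} \label{procedure}
\begin{aligned}
\hat T&:=\inf\Big\{n\geq1:\ \hat\bH(n)\in\cA\ \text{ and }\ \ell_{\hat\bH(n)}(n)-\max_{\bA\in\tAlt_{i,j}(\hat\bH(n),\cA)}\ell_{\bA}(n)\geq a_{j,i}\ \text{ for all } i\neq j\Big\},\\
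\hat\bD&:=\hat\bH(\hat T).
\end{aligned}
\end{equation}
The restriction to minimal alternatives saves computation without changing the procedure. This is Proposition IV.1 of \cite{Xing26}, which we reprove.

\begin{proposition} \label{prop}
The maximum in \eqref{procedure} is unchanged if $\tAlt_{i,j}$ is replaced by $\Alt_{i,j}$.
\end{proposition}
\begin{proof}
Suppose that $\Alt_{i,j}(\hat\bH(n),\cA)$ is nonempty. Among the maximizers of $\ell_{\bA}(n)$ over this set, choose $\bA$ with $|\hat\bH(n)\triangle\bA|$ smallest. Resetting coordinates to their maximum likelihood values cannot decrease the likelihood, so any $\bB\prec\bA$ would be a maximizer closer to $\hat\bH(n)$. Hence $\bA$ is minimal.
\end{proof}

\subsection{Error control}
The next bound is stated on the event $\{\hat T<\infty\}$, which will be seen in Theorem \ref{thm:UB} to have probability one.

\begin{theorem} \label{thm:error}
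For all $\bH\in\cA$, all thresholds $\ba$ and all $i\neq j$,
\begin{equation*}
\Pro_{\bH}(\hat T<\infty,\ H_i\cap\hat D_j\neq\emptyset)\leq|\Alt_{i,j}(\bH,\cA)|\,e^{-a_{i,j}}.
\end{equation*}
\end{theorem}
\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

This suggests the thresholds
\begin{equation} \label{thresholds}
a_{i,j}=|\log\alpha_{i,j}|+\log b_{i,j}(\cA),\qquad b_{i,j}(\cA):=1\vee\max_{\bH\in\cA}|\Alt_{i,j}(\bH,\cA)|,
\end{equation}
where the maximum with $1$ matters only for types of error that cannot occur.

\subsection{Asymptotic optimality}
Fix $\bH\in\cA$. For $k\in[K]$ and $j\neq H^k$, define
\begin{equation*}
W_{k,j}(n):=\frac{\ell^k_{H^k}(n)-\ell^k_j(n)}{I^k_{H^k,j}},
\end{equation*}
which is a random walk with drift one under $\Pro_{\bH}$. Minima and sums over $(k,j)$ always range over these $K(M-1)$ pairs. Put
\begin{equation*}
N:=\max_{i\neq j}\frac{a_{j,i}}{I_{i,j}(\bH,\cA)},\qquad
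\mu(m):=\Exp_{\bH}\Big[1\wedge\min_{(k,j)}\frac{W_{k,j}(m)}{m}\Big]\quad\text{for integers } m\geq1.
\end{equation*}
Since $|\cA|\geq2$, some $I_{i,j}(\bH,\cA)$ is finite. Hence $N>0$, and $N\to\infty$ as $a_{\min}:=\min_{i\neq j}a_{i,j}\to\infty$.

\begin{theorem} \label{thm:UB}
We have $\mu(m)\to1$ as $m\to\infty$. For every $m$ with $\mu(m)>0$ and all thresholds $\ba$,
\begin{equation} \label{main bound}
\Exp_{\bH}[\hat T]\leq\frac{N+m}{\mu(m)}.
\end{equation}
In particular, $\Pro_{\bH}(\hat T<\infty)=1$, and $\Exp_{\bH}[\hat T]\lesssim N$ as $a_{\min}\to\infty$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

The bound can be read as follows. The procedure has stopped by the time every walk is at height $N$. Following the worst walk in each block lowers the speed from $1$ to $\mu(m)$, and looking only at the ends of blocks adds at most $m$ to the height that must be reached. Both losses are negligible when $1\ll m\ll N$. The prior information and the thresholds enter \eqref{main bound} only through $N$.

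\begin{corollary} \label{cor}
With the thresholds \eqref{thresholds}, $(\hat T,\hat\bD)\in\Delta(\balpha,\cA)$ for every $\balpha$. For these thresholds, and for any others such that $(\hat T,\hat\bD)\in\Delta(\balpha,\cA)$ and $a_{i,j}\sim|\log\alpha_{i,j}|$ for all $i\neq j$, we have, for every $\bH\in\cA$,
\begin{equation*}
\Exp_{\bH}[\hat T]\sim\max_{i\neq j}\frac{|\log\alpha_{j,i}|}{I_{i,j}(\bH,\cA)}\sim\cL_{\bH}(\balpha,\cA)\qquad\text{as }\alpha_{\max}\to0.
\end{equation*}
\end{corollary}
\begin{proof}
The first claim follows from Theorems \ref{thm:error} and \ref{thm:UB}. For the second, Theorems \ref{thm:UB} and \ref{thm:LB} give
\begin{equation*}
\cL_{\bH}(\balpha,\cA)\leq\Exp_{\bH}[\hat T]\lesssim N\sim\max_{i\neq j}\frac{|\log\alpha_{j,i}|}{I_{i,j}(\bH,\cA)}\lesssim\cL_{\bH}(\balpha,\cA). \qedhere
\end{equation*}
\end{proof}

\section{Conclusion and discussions} \label{sec:concl}
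We have recovered Theorems III.1, IV.1 and IV.2 and Corollary IV.1 of \cite{Xing26}, with the same constants and under the same assumption \eqref{assumption}. Wald's equation, which the lower bound needs in any case, also gives the upper bound once the log-likelihood ratios are replaced by one walk of block minima. This removes the tail summation, the Chernoff lemma and the separate proof of termination.

Two further questions are left aside. First, \eqref{main bound} is designed for the first-order term, and we do not claim that it gives the correct second-order term; see \cite{LS26} for such results with two hypotheses per stream. Second, we have not revisited the extension to composite hypotheses in \cite[Section VII]{Xing26}, which rests on additional assumptions. Since an infimum of log-likelihood ratios over a parameter set is also superadditive over blocks, the present argument may be useful there as well.

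\appendices
\section{Proofs in Sections \ref{sec:LB} and \ref{sec:method}} \label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:LB}]
Take $(T,\bD)\in\Delta(\balpha,\cA)$ with $\Exp_{\bH}[T]<\infty$, and $\bA\in\Alt_{i,j}(\bH,\cA)$. Write $x=\asum$, $y=\alpha_{j,i}$ and $Z=\ell_{\bH}(T)-\ell_{\bA}(T)$. The event $\{\bD=\bH\}$ has probability at least $1-x$ under $\Pro_{\bH}$. It has probability at most $y$ under $\Pro_{\bA}$, because it implies $A_j\cap D_i\neq\emptyset$. Let $C$ equal $(1-x)/y$ on this event and $x/(1-y)$ off it. The first value is the larger one, so
\begin{equation*}
\Exp_{\bH}[\log C]\geq\varphi(x,y)\qquad\text{and}\qquad\Exp_{\bA}[C]\leq(1-x)+x=1.
\end{equation*}
By Jensen's inequality and Lemma \ref{lem:LR},
\begin{equation*}
\Exp_{\bH}[\log C-Z]\leq\log\Exp_{\bH}[Ce^{-Z}]=\log\Exp_{\bA}[C]\leq0.
\end{equation*}
Lemma \ref{lem:walk}(i) now gives $I_{\bH}(\bA)\,\Exp_{\bH}[T]=\Exp_{\bH}[Z]\geq\varphi(x,y)$. Optimizing over $\bA$ and $i\neq j$ proves the first claim. The second follows from $\varphi(x,y)\geq(1-x)|\log y|-\log2$.
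\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:error}]
The event in question is the union of the events $\Gamma_{\bA}:=\{\hat T<\infty,\ \hat\bD=\bA\}$ over $\bA\in\Alt_{i,j}(\bH,\cA)$. For such an $\bA$ we have $\bH\in\Alt_{j,i}(\bA,\cA)$, so \eqref{procedure} and Proposition \ref{prop} give $\ell_{\bA}(\hat T)-\ell_{\bH}(\hat T)\geq a_{i,j}$ on $\Gamma_{\bA}$. By Lemma \ref{lem:LR},
\begin{equation*}
\Pro_{\bH}(\Gamma_{\bA})=\Exp_{\bA}\big[e^{\ell_{\bH}(\hat T)-\ell_{\bA}(\hat T)};\Gamma_{\bA}\big]\leq e^{-a_{i,j}}.
\end{equation*}
It remains to sum over $\bA$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:UB}]
We first note that $\hat T\leq n$ whenever $W_{k,j}(n)\geq N$ for all $(k,j)$. Indeed, $N>0$ then forces $\hat\bH(n)=\bH$, and every $\bA\in\Alt_{i,j}(\bH,\cA)$ satisfies
\begin{equation*}
\ell_{\bH}(n)-\ell_{\bA}(n)=\sum_{k\in\bH\triangle\bA}I^k_{H^k,A^k}\,W_{k,A^k}(n)\geq N\,I_{\bH}(\bA)\geq a_{j,i}.
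\end{equation*}

Next, fix $m$ and define
\begin{equation*}
Y_r:=m\wedge\min_{(k,j)}\big\{W_{k,j}(rm)-W_{k,j}(rm-m)\big\},\qquad S_r:=Y_1+\cdots+Y_r.
\end{equation*}
Under $\Pro_{\bH}$ the $Y_r$ are i.i.d., and
\begin{equation*}
0\leq1-Y_1/m\leq\sum_{(k,j)}|W_{k,j}(m)/m-1|.
\end{equation*}
Thus $Y_1$ is integrable, with mean $m\mu(m)$, and $\mu(m)\to1$ by Lemma \ref{lem:walk}(ii).

Let $\sigma:=\inf\{r\geq1:S_r\geq N\}$. Since $W_{k,j}(rm)\geq S_r$ for all $(k,j)$ and $r$, the first paragraph gives $\hat T\leq m\sigma$. Since $Y_r\leq m$, we have $S_{\sigma\wedge n}\leq N+m$ for all $n\geq1$, and so, by Lemma \ref{lem:walk}(i),
\begin{equation*}
m\mu(m)\,\Exp_{\bH}[\sigma\wedge n]=\Exp_{\bH}[S_{\sigma\wedge n}]\leq N+m.
\end{equation*}
If $\mu(m)>0$, letting $n\to\infty$ proves \eqref{main bound}. Finally, divide \eqref{main bound} by $N$, let $a_{\min}\to\infty$, and then let $m\to\infty$.
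\end{proof}

\section{Supporting lemmas} \label{app:lemmas}
Both lemmas are classical; see, e.g., \cite{Wald47,Gut09}.

\begin{lemma} \label{lem:walk}
Let $\xi_1,\xi_2,\ldots$ be i.i.d., integrable and adapted to a filtration $(\cG_r)_{r\geq0}$, with $\xi_r$ independent of $\cG_{r-1}$. Put $V_n:=\xi_1+\cdots+\xi_n$.
\begin{itemize}
\item[(i)] If $\tau$ is a stopping time with $\Exp[\tau]<\infty$, then $V_\tau$ is integrable and $\Exp[V_\tau]=\Exp[\xi_1]\,\Exp[\tau]$.
\item[(ii)] $\Exp\big|V_n/n-\Exp[\xi_1]\big|\to0$ as $n\to\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We have $V_\tau=\sum_{r\geq1}\xi_r1\{\tau\geq r\}$, and the two factors in each term are independent. Take expectations term by term, which is justified by the same computation for $|\xi_r|$.

(ii) Split each $\xi_r$ according to whether $|\xi_r|\leq c$. Bounding the first part through its variance shows that the quantity in (ii) is at most $c/\sqrt n+2\Exp[|\xi_1|;|\xi_1|>c]$. Let $n\to\infty$ and then $c\to\infty$.
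\end{proof}

\begin{lemma} \label{lem:LR}
For any configurations $\bH,\bA$, any stopping time $T$, and any $\cF(T)$-measurable $C\geq0$,
\begin{equation*}
\Exp_{\bH}\big[Ce^{\ell_{\bA}(T)-\ell_{\bH}(T)};T<\infty\big]=\Exp_{\bA}[C;T<\infty].
\end{equation*}
\end{lemma}
\begin{proof}
By \eqref{assumption}, $e^{\ell_{\bA}(n)-\ell_{\bH}(n)}$ is the density of $\Pro_{\bA}$ with respect to $\Pro_{\bH}$ on $\cF(n)$. Apply this to $C1\{T=n\}$ and sum over $n$.
\end{proof}

\end{document}
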